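\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sstar}{S^\star}
\newcommand{\so}{S^\circ}
\newcommand{\xo}{x_\circ}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Multi-Agent Contracts Beyond Complement-Free Rewards:\\ A Sharp Threshold at Constant Returns to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal contracts with $n$ agents, each of whom either works or shirks, and a monotone set function maps the working agents to her expected reward. D\"utting, Ezra, Feldman and Kesselheim showed that value and demand queries give a constant-factor approximation to the optimal contract when this function is XOS, but not when it is merely subadditive. We show that complement-freeness is not needed. Our results are stated in terms of the \emph{elasticity} of the reward, the largest ratio between the sum of a team's marginal contributions and the team's value.

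Our first main result is a constant-factor approximation, with value and demand queries, for all monotone rewards of elasticity at most $1$. These are the self-bounding functions, or equivalently the rewards with non-increasing returns to scale. They include all XOS functions, as well as Cobb--Douglas technologies that are polynomially far from every subadditive function. The ratio is $2.2277\ldots+\varepsilon$, in polynomial time for each fixed $\varepsilon>0$, and no smaller constant is possible with subexponentially many queries.

Our second main result shows that the threshold $1$ is exact. For every $a>1$, rewards of elasticity at most $a$ admit no finite approximation with subexponentially many value and demand queries. If the reward is also subadditive, the loss is gradual: we give an $O(a)$-approximation, and show that it is optimal for polynomially many queries when $a=O(\sqrt n)$.
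\end{abstract}

\section{Introduction}

A principal who cannot observe the effort of a team can still induce it by sharing the proceeds of success. Deciding whom to pay, and how much, is a combinatorial problem, since the share that motivates one agent depends on who else is working \citep{BFNW12}. \citet{DEFK23} studied this problem along the hierarchy of complement-free set functions. Their main theorem gives a constant-factor approximation for submodular rewards using value queries, and for XOS rewards using value and demand queries.

Two questions remain at the boundary of that theorem. First, many teams are formed because their members complement each other. Designers and engineers together produce far more than the two groups do separately, and no class in the complement-free hierarchy can express this. Second, the same paper proves an $\Omega(\sqrt n)$ lower bound for subadditive rewards that are very close to submodular ones. So a reward's distance from the tractable classes does not predict its difficulty. We address both questions through one parameter, which measures returns to scale.

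\paragraph{Model and key parameter.}
There is a set $A$ of $n$ agents, and agent $i$ incurs a cost $c_i\ge0$ if he works. When the set $S$ works, the project succeeds with probability $f(S)$, and success is worth $1$ to the principal. Throughout the paper, $f$ is monotone and $f(\emptyset)=0$. Write $m_i(S)=f(S)-f(S\setminus\{i\})$ for $i\in S$. The cheapest contract that makes $S$ an equilibrium pays each $i\in S$ the amount $c_i/m_i(S)$ upon success. The principal therefore maximizes
\[
g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{m_i(S)}\Big)f(S).
\]
We say that $f$ has \emph{elasticity at most $a$} if
\begin{equation}\label{eq:elasticity}
\sum_{i\in S}m_i(S)\le a\,f(S)\qquad\text{for all }S\subseteq A,
\end{equation}
and that $f$ is \emph{self-bounding} if this holds with $a=1$. Condition~\eqref{eq:elasticity} is equivalent to the following: keeping each member of a team independently with probability $q$ retains, in expectation, at least a $q^a$ fraction of its reward (Proposition~\ref{prop:returns}). Thus $a=1$ means non-increasing returns to scale.

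\subsection{Our Contribution}

Every XOS function is self-bounding. Our first result extends the constant-factor guarantee to the whole class. Let $\bar F=3.5128\ldots$ be the root greater than $1$ of $F-1=2\ln F$, and put
\[
K=\frac{\bar F^2}{\bar F-1}=4.9108\ldots,\qquad\text{so that}\qquad 1+\frac K4=2.2277\ldots.
\]

\begin{mainresult}[Theorem~\ref{thm:main} and Proposition~\ref{prop:tight}]
For self-bounding rewards and every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm with value and demand queries computes a $(1+K/4+\varepsilon)$-approximation to the optimal contract. A ratio of $1+K/4-\varepsilon$ requires exponentially many queries.
\end{mainresult}

The class is much larger than XOS. It contains Cobb--Douglas rewards that no subadditive function approximates within a factor $o(n/\log^2n)$ (Example~\ref{ex:cd}). We know of no earlier approximation guarantee for it. The lower bound uses only XOS instances, so allowing these complementarities costs nothing in the ratio.

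Our second result shows that the bound $1$ on the elasticity cannot be relaxed by any amount.

\begin{mainresult}[Theorem~\ref{thm:threshold}]
For every $a>1$ and every randomized algorithm that makes subexponentially many value and demand queries, there are instances of elasticity at most $a$ in which the optimal utility is positive, but the algorithm obtains positive utility only with exponentially small probability.
\end{mainresult}

For subadditive rewards, the elasticity determines the approximation ratio up to a constant factor.

\begin{mainresult}[Theorems~\ref{thm:subadd} and~\ref{thm:subadd-lower}]
For subadditive rewards of elasticity at most $a$, a polynomial-time algorithm with value and demand queries computes a $(10a+8)$-approximation. For $4\le a\le\sqrt{n/32}$, polynomially many queries do not suffice for an $(a/4)$-approximation.
\end{mainresult}

This gives a second family of constant-factor guarantees beyond XOS. Together with the $O(\sqrt n)$-approximation of \citet{EFMS26}, it shows that the best ratio for subadditive rewards is $\Theta(\min\{a,\sqrt n\})$. It also explains the hard subadditive instances of \citet{DEFK23}: their values are close to submodular, but their elasticity is of order $\sqrt n$. Table~\ref{tab:results} collects the bounds.

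\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
& Elasticity at most $1$ & Elasticity at most $a$, where $a>1$\\
\hline
Subadditive rewards & $2.2277\ldots$ & $\Theta(\min\{a,\sqrt n\})$\\
\hline
All monotone rewards & $2.2277\ldots$ & no finite ratio\\
\hline
\end{tabular}
\caption{Approximation thresholds with polynomially many value and demand queries. The $O(\sqrt n)$ upper bound is due to \citet{EFMS26}. The $\Omega(\sqrt n)$ lower bound for general subadditive rewards is due to \citet{DEFK23}.}
\label{tab:results}
\end{table}

\subsection{Our Techniques}

We keep the outline of \citet{DEFK23}. Agents are priced in proportion to their \emph{weights} $w_i=\sqrt{c_i}$, a demand query selects a set, and that set is then shrunk. Their analysis of these steps does not apply to self-bounding rewards. It rests on the inequality $\sum_{i\in S}m_i(T)\le f(S)$ for $S\subseteq T$, which can fail by a polynomial factor (Example~\ref{ex:cd}). It also treats an expensive agent separately from the rest of the team, which can lose more than a constant.

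\begin{example}[An expensive agent who needs the team]
Agent $0$ has cost $1$, and all other agents have cost $0$. For a set $L$ of zero-cost agents let $f(L)=\min\{1,|L|\}$ and $f(L\cup\{0\})=1+H_{|L|}$, where $H_s$ is the $s$-th harmonic number. The marginals at $L\cup\{0\}$ sum to exactly $1+H_{|L|}$, and $f$ is self-bounding. Every single agent yields utility at most $1$, and so does every team without agent $0$. The full team yields $H_{n-1}-1/H_{n-1}$.
\end{example}

\paragraph{Approximation for self-bounding rewards.}
We make no attempt to preserve individual marginals while shrinking a set. We repeatedly delete the agent with the smallest marginal per unit of weight. For self-bounding $f$, this never lowers the reward per unit of weight. On the other hand, if a set in this chain has low utility, then its next deletion loses little reward. Summing these losses bounds the reward of a set in terms of its weight, unless some later set has high utility. The two facts conflict in a certain range of weights, so it suffices to reach that range.

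At the optimal ratio the range is very short, and deleting one heavy agent may skip it. Heavy agents cannot simply be dropped beforehand, because the others may depend on them. We guess the heavy agents of a benchmark set and inflate their weights in the deletion rule. The surplus of the demand set pays for the inflation, and the inflation compensates for the long steps. When one agent is especially heavy, we offer him at price zero instead, and use~\eqref{eq:elasticity} to remove him from the demand set.

\paragraph{Inapproximability results.}
All three lower bounds raise a symmetric reward near a random set, by too little for a demand query to notice. The slope of the raised part determines both the payments and the elasticity. For $a>1$ we add an indispensable agent. He accounts for one unit of elasticity, and his cost absorbs the reward of the teams that an algorithm can find. The remaining $a-1$ units suffice to hide a profitable team.

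\subsection{Related Work}

\paragraph{Complement-free rewards.}
The ratio of \citet{DEFK23} for XOS rewards is about $258$, and \citet{AHT25} lowered it to $188$. For submodular rewards, \citet{FSS26} obtain $3.287$ with demand queries and $6.128$ with value queries. \citet{DLTW26} obtain $2.311$ for submodular rewards with value queries. They also prune teams with the help of a potential and enumerate expensive agents, but they rely on marginals rising when agents leave. We do not improve the value-query bounds. Demand queries are needed in our setting, since value queries alone give no constant even for XOS \citep{EFS24}.

\paragraph{Rewards with complementarities.}
For the large classes studied so far, the results are negative. Supermodular rewards admit no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \citep{DDPP24}, and ultra rewards admit no $2^{o(n)}$-approximation with polynomially many queries \citep{FSS26}. \citet{EFMS26} rule out finite ratios, unless $\mathrm P=\mathrm{NP}$, for two agents with combinatorial actions and supermodular rewards. Their reduction uses a costly action that is required for any reward, and our indispensable agent is the same device.

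\paragraph{Self-bounding functions and demand queries.}
Self-bounding functions come from the study of concentration \citep{BLM00}. We omit the Lipschitz condition imposed there, which is automatic for values in $[0,1]$. \citet{Von10} showed that they contain XOS. See \citet{FV16} for their role in learning, and \citet{BW23} for the fact that MPH-$k$ functions satisfy~\eqref{eq:elasticity} with $a=k$. Two ideas that we use go back to \citet{BDO12}: cutting a demand set of a subadditive function into blocks, and hiding a set from demand queries between small and large bundles. Guessing the heavy agents is partial enumeration in the style of \citet{Sah75}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and discusses elasticity. Section~\ref{sec:main} gives the algorithm for self-bounding rewards, and Section~\ref{sec:subadd} the one for subadditive rewards. Section~\ref{sec:lower} contains the lower bounds.

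\section{Preliminaries}\label{sec:prelim}

\paragraph{The contract design problem.}
By \citet[Proposition~2.1]{DEFK23}, $g(S)$ is the principal's highest utility over all contracts with non-negative payments under which $S$ is a pure Nash equilibrium. Here $c_i/m_i(S)=0$ if $c_i=0$, and $g(S)=-\infty$ if some $i\in S$ has $c_i>0=m_i(S)$. Let $\OPT=\max_S g(S)$. A set $S$ is a \emph{$\gamma$-approximation} if $\gamma\,g(S)\ge\OPT$.

For a vector $p$ we write $p(S)=\sum_{i\in S}p_i$. Recall that $w_i=\sqrt{c_i}$. The best utility from at most one agent is
\[
g_1=\max\Big\{0,\ \max_{i\in A}\big(f(\{i\})-c_i\big)\Big\}.
\]
Dividing $f$ and all costs by $\rho>0$ divides $g$ by $\rho$ and preserves~\eqref{eq:elasticity}. We call this \emph{rescaling by $\rho$}. Accordingly, we allow $f$ to take any non-negative values.

\paragraph{Access to $f$.}
A value query returns $f(S)$. A demand query at prices $p\in\reals_{\ge0}^A$ returns a maximizer of $f(S)-p(S)$. A demand query \emph{on $R$} gives the agents outside $R$ a price above $f(A)$. Our algorithms work under any tie-breaking. We count each real arithmetic operation, including a square root, as one step.

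\paragraph{Classes of reward functions.}
A function is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{subadditive} if $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. The following elementary facts relate elasticity to these classes and to returns to scale. Let $S_q$ contain each member of $S$ independently with probability $q$.

\begin{proposition}\label{prop:returns}
(a) The function $f$ has elasticity at most $a$ if and only if $\E f(S_q)\ge q^af(S)$ for all $S$ and all $q\in(0,1]$.
(b) Sums and maxima of functions of elasticity at most $a$ have elasticity at most $a$. In particular, XOS functions are self-bounding.
\end{proposition}

\begin{proof}
(a) The polynomial $M(q)=\E f(S_q)$ satisfies $qM'(q)=\E\sum_{i\in S_q}m_i(S_q)$. Under~\eqref{eq:elasticity} this is at most $aM(q)$, so $M(q)/q^a$ is non-increasing. Conversely, $M(q)\ge q^aM(1)$ for $q\le1$ implies $M'(1)\le aM(1)$, which is~\eqref{eq:elasticity} at $S$.

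(b) Condition~\eqref{eq:elasticity} is linear in $f$. The marginals of a maximum at $S$ are at most those of a function that attains the maximum at $S$. Additive functions satisfy~\eqref{eq:elasticity} with $a=1$.
\end{proof}

\begin{example}[Cobb--Douglas rewards]\label{ex:cd}
There are $J$ inputs, and agent $i$ supplies $v_{ji}\in[0,1]$ units of input $j$. For exponents $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$, let
\[
f(S)=\prod_{j=1}^J\big(1+v_j(S)\big)^{\gamma_j}\quad\text{for }S\ne\emptyset,\qquad f(\emptyset)=0.
\]
This function is self-bounding. The condition is trivial for $|S|\le1$. For $|S|\ge2$,
\[
\frac{m_i(S)}{f(S)}\le\ln\frac{f(S)}{f(S\setminus\{i\})}\le\sum_j\frac{\gamma_jv_{ji}}{1+v_j(S\setminus\{i\})}\le\sum_{j:\,v_j(S)>0}\frac{\gamma_jv_{ji}}{v_j(S)},
\]
and the right-hand sides sum to at most $1$ over $i\in S$.

Now split the agents into equal groups $A_1,\dots,A_J$, let each member of $A_j$ supply one unit of input $j$ only, and take $\gamma_j=1/J$. For $J=2$ we get $\sum_{i\in A_1}m_i(A)\ge n/4$, whereas $f(A_1)=\sqrt{1+n/2}$. For $J=\log_2n$ we get $f(A)>n/J$ and $\sum_jf(A_j)\le2J$, so subadditivity fails by a factor of at least $n/(2\log_2^2n)$.
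\end{example}

\section{Optimal Constant Factor for Self-Bounding Rewards}\label{sec:main}

In this section we prove our main positive result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a deterministic algorithm that, given value and demand oracles for a monotone self-bounding $f$, computes a $(1+K/4+\varepsilon)$-approximation to the optimal contract in time $n^{O(1/\varepsilon)}$.
\end{theorem}

\subsection{Relaxing the Benchmark}

We compete against a benchmark that does not involve marginals:
\[
W=\max_{S\subseteq A}\big(f(S)-w(S)^2\big).
\]
Fix a maximizer $\so$ and let $\xo=w(\so)$, so that $f(\so)=W+\xo^2$. The next lemma is the Cauchy--Schwarz argument of \citet{DEFK23}.

\begin{lemma}\label{lem:cs}
Suppose that $g(S)>-\infty$ and $\sum_{i\in S}m_i(S)\le af(S)$, where $a>0$. Then every $R\subseteq S$ satisfies
\[
f(S)\sum_{i\in R}\frac{c_i}{m_i(S)}\ge\frac{w(R)^2}{a}.
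\]
In particular, $\OPT\le W$ if $f$ is self-bounding.
\end{lemma}

\begin{proof}
Applying Cauchy--Schwarz to the agents of $R$ with positive cost gives
\[
w(R)^2\le\Big(\sum_{i\in R}\frac{c_i}{m_i(S)}\Big)\Big(\sum_{i\in R}m_i(S)\Big),
\]
and the last factor is at most $af(S)$. Taking $R=S$ and $a=1$ yields $g(S)\le f(S)-w(S)^2$.
\end{proof}

\subsection{A Scaling Property of Self-Bounding Functions}

\begin{definition}
Let $p\in\reals^A_{\ge0}$. The \emph{$p$-chain} of a set $T$ is the following sequence of sets. Start with $S=T$. While $p(S)>0$, delete an agent that minimizes $m_i(S)/p_i$ among the $i\in S$ with $p_i>0$, breaking ties by index.
\end{definition}

A chain can be computed with $O(n^2)$ value queries. It is unchanged when $p$ is multiplied by a positive number, and the $p$-chain of any of its members is a suffix of it.

\begin{lemma}\label{lem:scaling}
If $f$ is self-bounding and $f(T)\ge p(T)$, then $f(S)\ge p(S)$ for every $S$ in the $p$-chain of $T$.
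\end{lemma}

\begin{proof}
Suppose $f(S)\ge p(S)>0$, and let $i$ be the agent deleted from $S$. Averaging and~\eqref{eq:elasticity} give $m_i(S)/p_i\le f(S)/p(S)$. Hence
\[
f(S\setminus\{i\})\ge f(S)\Big(1-\frac{p_i}{p(S)}\Big)=\frac{f(S)}{p(S)}\,p(S\setminus\{i\})\ge p(S\setminus\{i\}).\qedhere
\]
\end{proof}

As a first consequence, we can locate $W$ within a factor $n$.

\begin{lemma}\label{lem:range}
If $f$ is self-bounding, then $g_1\le W\le ng_1$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, assume $W>0$ and put $p_i=w_i\xo+W/|\so|>0$. Then $p(\so)=f(\so)$. The $p$-chain of $\so$ contains a singleton $\{i\}$, and Lemma~\ref{lem:scaling} gives $f(\{i\})\ge p_i\ge c_i+W/n$.
\end{proof}

\subsection{Certifying High Utility}

After rescaling, our goal will be a set of utility greater than $1$. We give two conditions under which a chain contains such a set. Define
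\[
\Phi(F)=\begin{cases}F-1-\ln F&F\ge1,\\0&0\le F\le1,\end{cases}
\qquad\qquad
G(x)=1+\frac{x^2}2+x\sqrt{1+\frac{x^2}4}\quad(x\ge0).
\]
Both functions are convex and non-decreasing. The value $G(x)$ is the unique $F\ge1$ with $(F-1)/\sqrt F=x$. Squaring this equation, and separately using $\sqrt{1+x^2/4}\le1+x^2/8$, we obtain
\begin{align}
G(x)&=x^2+2-1/G(x)<x^2+2,\label{eq:G1}\\
G(x)&\le1+x+x^2/2+x^3/8.\label{eq:G2}
\end{align}
Call a set $S$ \emph{certified} if
\[
f(S)>G(w(S))\qquad\text{or}\qquad2\Phi(f(S))>w(S)^2+c(S).
\]
The second condition is the useful one when all weights are small, and the first is better for large weights. The next lemma does not need $f$ to be self-bounding.

\begin{lemma}\label{lem:cert}
For every monotone $f$, the $w$-chain of a certified set contains a set of utility greater than $1$.
\end{lemma}

\begin{proof}
Consider a $w$-chain in which all sets have utility at most $1$. We show, by induction from its end, that each member $S$ satisfies
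\begin{equation}\label{eq:inv}
f(S)\le G(w(S))\qquad\text{and}\qquad2\Phi(f(S))\le w(S)^2+c(S).
\end{equation}
Both inequalities hold whenever $f(S)\le1$. This covers the last set, which has zero cost and hence $f(S)=g(S)\le1$.

Now let $i$ be the agent deleted from $S$. Write $F=f(S)$, $F'=f(S\setminus\{i\})$ and $x=w(S)$. We may assume $F>1$. We may also assume $F>F'$, since otherwise~\eqref{eq:inv} is inherited from $S\setminus\{i\}$. Put $r=(F-F')/w_i$. Every $j\in S$ has $m_j(S)\ge rw_j$, so $1\ge g(S)\ge(1-x/r)F$. Rearranging,
\begin{equation}\label{eq:step}
(F-F')\,\frac{F-1}F\le w_ix.
\end{equation}

By convexity of $\Phi$ and~\eqref{eq:step},
\[
2\Phi(F)-2\Phi(F')\le2\Phi'(F)(F-F')\le2w_ix=x^2-(x-w_i)^2+c_i.
\]
Together with the induction hypothesis, this gives the second inequality of~\eqref{eq:inv}.

Suppose the first one fails, that is, $(F-1)/\sqrt F>x$. Then~\eqref{eq:step} gives $(F-F')/\sqrt F<w_i$. We also have $(F'-1)/\sqrt F\le x-w_i$. This is trivial if $F'\le1$, and otherwise it follows from $F'\le F$ and the induction hypothesis. Adding the two bounds gives $(F-1)/\sqrt F<x$, a contradiction.
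\end{proof}

The constant $K$ enters through a tangent of $\Phi$. Let $\bar y=\sqrt{\bar F-1}$. From $3.51<\bar F<3.52$ we get
\[
1.58<\bar y<1.6\qquad\text{and}\qquad4.9<K<4.92.
\]
The definitions give $\bar F=\sqrt K\,\bar y$, $2\Phi(\bar F)=\bar y^2$ and $\Phi'(\bar F)=\bar y/\sqrt K$. By convexity,
\begin{equation}\label{eq:tangent}
2\Phi(F)\ge\frac{2\bar yF}{\sqrt K}-\bar y^2\qquad\text{for all }F\ge0.
\end{equation}

\subsection{Finding a Certified Set via a Demand Oracle}

In this subsection $f$ is self-bounding. Fix $\delta\in(0,1/100]$ and let $\lambda=(1+\delta)\sqrt K$. Then $\lambda>2.2$ and $\lambda^2<36/7$. The following subroutine is designed for instances in which $W$ is slightly above $1+\lambda^2/4$.

\begin{algo}[Candidate sets at one scale]\label{alg:scale}
Let $L=\{i:w_i\le\delta\}$.
\begin{enumerate}
\item For every $B\subseteq\{i:\delta<w_i\le1/2\}$ with $|B|\le2/\delta$:
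\begin{itemize}
\item Let $T$ be a demand set on $B\cup L$ at prices $\lambda w_i$.
\item Put $y_i=\frac43w_i$ for $i\in B$, and $y_i=w_i$ for all other agents.
\item For every $S$ in the $y$-chain of $T$, list all sets in the $w$-chain of $S$.
\end{itemize}
\item For every agent $h$ with $w_h>1/2$:
\begin{itemize}
\item Put $d=\max\{2.2-w_h,\ 0.9\}$ and $\mu=2w_h+d$.
\item Let $T$ be a demand set on $\{i:w_i\le w_h\}$, at price $0$ for $h$ and $\mu w_i$ for $i\ne h$.
\item List all sets in the $w$-chains of $T$ and of $T\setminus\{h\}$.
\end{itemize}
\end{enumerate}
\end{algo}

Which step succeeds depends on the heaviest agent of $\so$.

\begin{lemma}\label{lem:small}
If $1+\lambda^2/4<W\le3$ and $w_i\le1/2$ for all $i\in\so$, then Step~1 lists a set of utility greater than $1$.
\end{lemma}

\begin{proof}
Optimality of $\so$ gives $m_i(\so)\ge\xo^2-(\xo-w_i)^2$ for $i\in\so$. Summing and using~\eqref{eq:elasticity},
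\[
W+\xo^2=f(\so)\ge2\xo^2-c(\so)\ge2\xo^2-\xo/2.
\]
Since $W\le3$, we get $\xo\le2$. So Step~1 considers $B=\so\setminus L$. We analyze that iteration. By Lemma~\ref{lem:cert}, it suffices to find a certified set in the $y$-chain of $T$.

As $T$ is a demand set and $\so\subseteq B\cup L$,
\[
f(T)-\lambda w(T)\ge W+\xo^2-\lambda\xo.
\]
The right-hand side is at least $W-\lambda^2/4>1$. It is also at least $\lambda\xo/3$, because $\lambda^2<36/7$ implies
\[
W+\xo^2\ge2\sqrt W\,\xo\ge\sqrt{4+\lambda^2}\;\xo\ge\tfrac43\lambda\xo.
\]
Since $y(T)\le w(T)+\xo/3$, we conclude that
\begin{equation}\label{eq:surplus}
f(T)>1+\lambda w(T)\qquad\text{and}\qquad f(T)\ge\lambda y(T).
\end{equation}

\medskip\noindent\textbf{Case 1: $y(T)<\bar y$.}
Then $w(T)<1.6$, and~\eqref{eq:G2} gives $G(w(T))\le1+2.12\,w(T)$. By~\eqref{eq:surplus}, $T$ is certified.

\medskip\noindent\textbf{Case 2: $y(T)\ge\bar y$.}
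Let $S$ be the last set in the $y$-chain of $T$ with $y(S)\ge\bar y$, and let $i$ be the agent deleted from it. Write
\[
Y=y(S)=\bar y+t\qquad\text{and}\qquad b=w(S\cap B).
\]
Then $0\le t<y_i$ and $0\le b\le3Y/4$. Moreover, $w(S)=Y-b/3$ and $c(S)\le b/2+\delta Y$. By~\eqref{eq:surplus} and Lemma~\ref{lem:scaling}, $f(S)\ge\lambda Y$. Hence~\eqref{eq:tangent} gives
\[
2\Phi(f(S))\ge2(1+\delta)\bar yY-\bar y^2=Y^2-t^2+2\delta\bar yY.
\]
Using $2\bar y>3$, we obtain
\begin{equation}\label{eq:gap}
2\Phi(f(S))-w(S)^2-c(S)>\varphi(b)-t^2+2\delta Y,
\qquad\text{where }\varphi(s)=s\Big(\frac{2Y}3-\frac s9-\frac12\Big).
\end{equation}
We show that the right-hand side is non-negative, so that $S$ is certified. The function $\varphi$ is concave, $\varphi(0)=0$, and $Y>1.58$ gives
\[
\varphi(3Y/4)=\frac{3Y}4\Big(\frac{7Y}{12}-\frac12\Big)>\frac49.
\]
Thus $\varphi(b)\ge0$. If $i\in L$, then $t^2\le\delta^2\le\delta Y$, and we are done.

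If $i\in B$, then $t<\frac43w_i$. It follows that $t\le2/3$ and $b\ge w_i\ge3t/4$. Since $\frac{2\bar y}3-\frac12\ge\frac12\ge\frac{3t}4$,
\[
\varphi(3t/4)=\frac{3t}4\Big(\frac{2\bar y}3-\frac12+\frac{7t}{12}\Big)\ge\frac{3t}4\Big(\frac{3t}4+\frac{7t}{12}\Big)=t^2.
\]
We also have $\varphi(3Y/4)>4/9\ge t^2$. As $b\in[3t/4,3Y/4]$, concavity gives $\varphi(b)\ge t^2$, as required in~\eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:large}
If $W>2.22$ and some agent of $\so$ has weight greater than $1/2$, then Step~2 lists a set of utility greater than $1$.
\end{lemma}

\begin{proof}
Consider the iteration in which $h$ is a heaviest agent of $\so$. Write $v=w_h$, $z=w(T\setminus\{h\})$ and $z_\circ=\xo-v$. Note that $0.9\le d\le1.7$ and $\mu\ge v+2.2\ge2.7$. Comparing the demand set $T$ with $\so$,
\[
f(T)-\mu z\ge W+(v+z_\circ)^2-\mu z_\circ=W+v^2+z_\circ^2-dz_\circ>2.22+v^2-d^2/4.
\]
So $f(T)>\ell(z)$, where $\ell$ is the affine function
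\[
\ell(s)=2.22+v^2-d^2/4+\mu s=(v+s)^2+2.22-(s-d/2)^2.
\]

\medskip\noindent\textbf{Case 1: $z\le0.9$.}
We claim that $\ell(s)\ge G(v+s)$ for $s\in[0,0.9]$. Since $w(T)\le v+z$, this shows that $T$ is certified. By convexity of $G$, it suffices to check the two endpoints.

Whenever $|s-d/2|\le0.45$, we have $\ell(s)>(v+s)^2+2$, and~\eqref{eq:G1} applies. This covers $s=0.9$, and it covers $s=0$ if $d=0.9$. In the remaining case $s=0$, $d=2.2-v$ and $v\le1.3$. Then, by~\eqref{eq:G2},
\[
\ell(0)=1.01+1.1v+0.75v^2\ge1+v+v^2/2+v^3/8\ge G(v).
\]

\medskip\noindent\textbf{Case 2: $z>0.9$.}
Let $T'=T\setminus\{h\}$. Every $i\in T'$ has $m_i(T)\ge\mu w_i$, since $T$ is a demand set. If $h\in T$, then~\eqref{eq:elasticity} gives
\[
f(T')=f(T)-m_h(T)\ge\sum_{i\in T'}m_i(T)\ge\mu z.
\]
If $h\notin T$, the bound $f(T')\ge\mu z$ follows directly from~\eqref{eq:elasticity}. All agents of $T'$ have weight at most $v$, so the $w$-chain of $T'$ contains a set $S$ with $0.9<w(S)\le0.9+v$. By Lemma~\ref{lem:scaling}, $f(S)\ge\mu w(S)$. Thus $S$ is certified once we show that
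\begin{equation}\label{eq:window}
\mu x>G(x)\qquad\text{for all }x\in[0.9,\ 0.9+v].
\end{equation}
Again it suffices to check the endpoints. At $x=0.9$, inequality~\eqref{eq:G2} gives $G(x)<2.4<2.7x$. At $x=0.9+v\ge1.4$, we have $\mu x\ge x^2+1.3x$. If $x\ge1.6$, this exceeds $x^2+2$ and hence $G(x)$. If $x<1.6$, then~\eqref{eq:G1} first gives $G(x)<5$, and then $G(x)<x^2+1.8<x^2+1.3x$.

\medskip
In both cases, Lemma~\ref{lem:cert} yields a listed set of utility greater than $1$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g_1=0$, then $\OPT=0$ by Lemmas~\ref{lem:cs} and~\ref{lem:range}, and we return $\emptyset$. Otherwise let $\delta=\varepsilon/100$. For each
\[
\rho=\frac{g_1}3(1+\delta)^j,\qquad j=0,1,\dots,\lceil\log_{1+\delta}(3n)\rceil,
\]
run Algorithm~\ref{alg:scale} on the instance rescaled by $\rho$. Return the listed set with the highest utility in the original instance. This takes time $n^{O(1/\varepsilon)}$.

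By Lemma~\ref{lem:range}, $W/\rho$ is at least $3$ for the first value of $\rho$ and at most $1$ for the last. So some $\rho$ satisfies
\[
1+\lambda^2/4<W/\rho\le(1+\delta)(1+\lambda^2/4)<3.
\]
For this $\rho$, Lemma~\ref{lem:small} or Lemma~\ref{lem:large} applies to the rescaled instance. The returned set $S$ therefore has $g(S)>\rho$, and
\[
\OPT\le W\le(1+\delta)^3(1+K/4)\,g(S)\le(1+K/4+\varepsilon)\,g(S).\qedhere
\]
\end{proof}

\begin{remark}[A faster $3$-approximation]
The enumeration is used only to reach the optimal constant. Replace Step~1 by a single demand query on $\{i:w_i\le1/2\}$ at prices $2.7w_i$, and list the $w$-chain of the answer $T$. Suppose that $W>2.83$ and that all agents of $\so$ have weight at most $1/2$. Then $f(T)-2.7w(T)\ge W-2.7^2/4>1$. If $w(T)\le0.9$, then $T$ is certified by~\eqref{eq:G2}. Otherwise its chain contains a certified set, by Lemma~\ref{lem:scaling} and~\eqref{eq:window}, whose proof also covers $v=1/2$ and $\mu=2.7$. With $\delta=1/100$, this gives a $3$-approximation using $O(n\log n)$ demand queries.
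\end{remark}

\section{Subadditive Rewards of Bounded Elasticity}\label{sec:subadd}

When the elasticity exceeds $1$, Lemma~\ref{lem:scaling} is no longer available. For subadditive rewards we can cut the demand set into blocks instead. The elasticity then matters only at the optimal set, and the algorithm does not need to know it.

\begin{theorem}\label{thm:subadd}
There is a deterministic polynomial-time algorithm, using value queries and $O(\log n)$ demand queries, with the following guarantee. If $f$ is monotone and subadditive, $a\ge1$, and an optimal set $\sstar$ satisfies $\sum_{i\in\sstar}m_i(\sstar)\le af(\sstar)$, then the output is a $(10a+8)$-approximation.
\end{theorem}

\begin{proof}
Following \citet{DEFK23}, let $A'=\{i:c_i\le f(\{i\})/2\}$. The algorithm lists $\emptyset$ and all singletons. If $g_1>0$, it also does the following in the instance rescaled by each $\rho=1.1^jg_1$, $j=0,\dots,\lceil\log_{1.1}n\rceil$. It computes a demand set $T$ on $A'$ at prices $6w_i$. It splits $T$ into blocks by adding agents one at a time and closing a block as soon as its weight exceeds $1$. It lists the $w$-chain of every block. Finally, it returns the best listed set. Let $V$ be the utility of that set.

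We may assume $\OPT>0$. Since $m_i(\sstar)\le f(\sstar)$, subadditivity gives
\[
g_1\le V\le\OPT\le f(\sstar)-c(\sstar)\le ng_1.
\]
So some $\rho$ lies in $[V,1.1V]$. Work in the instance rescaled by this $\rho$, where every listed set has utility at most $1$. It suffices to show that $\OPT\le9a+7$ there.

Each $i\in A'$ has $c_i\le f(\{i\})-c_i\le1$, so each block has weight at most $2$. By Lemma~\ref{lem:cert} no block is certified, so each has reward at most $G(2)<6$. There are at most $w(T)+1$ blocks, and subadditivity gives $f(T)-6w(T)\le6$. Because $T$ is a demand set, $R=\sstar\cap A'$ satisfies
\[
f(R)\le6+6w(R).
\]

Let $D=\sstar\setminus A'$. Subadditivity gives $m_i(\sstar)\le f(\{i\})$, so each agent of $D$ is paid more than $1/2$. As $\OPT>0$, we have $|D|\le1$, and therefore $f(D)-c(D)\le1$. The expected payment to $D$ is at least $c(D)$. By Lemma~\ref{lem:cs}, the expected payment to $R$ is at least $w(R)^2/a$. Hence
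\[
\OPT\le f(D)+f(R)-c(D)-\frac{w(R)^2}a\le7+6w(R)-\frac{w(R)^2}a\le7+9a.\qedhere
\]
\end{proof}

\section{Inapproximability Results}\label{sec:lower}

In the three statements below, fix any randomized algorithm that makes at most $Q$ value and demand queries. Its running time is unrestricted.

\begin{theorem}\label{thm:threshold}
Let $a>1$, and let $n\ge512$ be a multiple of $16$. There is an instance with $n+1$ agents, elasticity at most $a$ and $\OPT>0$, on which the algorithm returns a set of positive utility with probability at most $(2Q+1)e^{-n/64}$.
\end{theorem}

\begin{theorem}\label{thm:subadd-lower}
Let $n$ be a multiple of $16$, and let $4\le a\le\sqrt{n/32}$. There is a subadditive instance with $n$ agents and elasticity at most $a$, on which the algorithm returns an $(a/4)$-approximation with probability at most $(Q+1)e^{-n/(96a)}$.
\end{theorem}

\begin{proposition}\label{prop:tight}
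Fix $\varepsilon\in(0,1)$. For all large $n$ there is an XOS instance with $n$ agents on which the algorithm returns a $(1+K/4-\varepsilon)$-approximation with probability at most $(Q+1)e^{-\Omega(n)}$.
\end{proposition}

\subsection{Hiding a Set from Demand Queries}

Let $N$ be a set of $n$ agents, let $1\le k\le n/2$, and put $\theta=2k/n$. Choose parameters $\eta,\Delta>0$ and $r\ge\tau>0$, and a monotone function $f_0$ with $f_0(\emptyset)=0$, such that
\begin{equation}\label{eq:hide}
\tau+\theta\Delta<2\eta\qquad\text{and}\qquad f_0(S)\ge\max\{1,\ 1-\Delta+\tau|S|\}\quad\text{for }S\ne\emptyset.
\end{equation}
For $T\subseteq N$ of size $k$, let $f_T(\emptyset)=0$, and for $S\ne\emptyset$ let
\[
f_T(S)=\max\{f_0(S),h_T(S)\},\qquad\text{where}\quad h_T(S)=1-3\eta+\tau k-r|T\setminus S|.
\]
The function $f_T$ is monotone. Since $r\ge\tau$,
\begin{equation}\label{eq:hT}
h_T(S)\le1-3\eta+\tau|S\cap T|.
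\end{equation}
The demand oracles of $f_0$ and $f_T$ break ties by the same fixed order on sets.

\begin{lemma}\label{lem:hide}
For every randomized algorithm making at most $Q$ queries there is a set $T$ such that, on $f_T$, its output $S$ satisfies $f_T(S)=f_0(S)$ with probability at least $1-(Q+1)e^{-\eta/\tau}$.
\end{lemma}

\begin{proof}
Draw $T$ uniformly, and fix $u\in[0,\tau]^N$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem~4]{Hoe63}. Using $e^x\le1+2x$ on $[0,1]$, we get
\[
\E\,e^{u(T)/\tau}\le\Big(1+\frac{2u(N)}{\tau n}\Big)^k\le e^{\theta u(N)/\tau}.
\]
By Markov's inequality, with probability at least $1-e^{-\eta/\tau}$,
\begin{equation}\label{eq:event}
u(T)\le\eta+\theta u(N).
\end{equation}
We associate a vector $u$ with each query, so that under~\eqref{eq:event} the query has the same answer for $f_T$ and for $f_0$.

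For a value query at $S\ne\emptyset$, let $u$ equal $\tau$ on $S$ and $0$ elsewhere. By~\eqref{eq:hide}, \eqref{eq:hT} and~\eqref{eq:event},
\[
h_T(S)\le1-2\eta+\theta\tau|S|<(1-\theta)+\theta(1-\Delta+\tau|S|)\le f_0(S).
\]

For a demand query at prices $p$, let $u_i=\max\{0,\tau-p_i\}$ and $\beta=\max_S(f_0(S)-p(S))$. We show that $h_T(S)-p(S)<\beta$ for all $S\ne\emptyset$. This implies that $f_T$ and $f_0$ have the same demand sets.

Suppose first that some price is below $\tau$. One such agent shows that $\beta\ge1-\tau$, and the set of all such agents shows that $\beta\ge1-\Delta+u(N)$. Hence
\[
h_T(S)-p(S)\le1-3\eta+u(T)\le1-2\eta+\theta u(N)<(1-\theta)(1-\tau)+\theta(1-\Delta+u(N))\le\beta.
\]
If all prices are at least $\tau$, then any $j\in S$ gives $h_T(S)-p(S)\le1-3\eta+\tau-p_j<1-p_j\le\beta$.

Now fix the algorithm's random bits, run it on $f_0$, and append a value query at its output. With probability at least $1-(Q+1)e^{-\eta/\tau}$ over $T$, all these queries have the same answers on $f_T$, and then the two runs coincide. Averaging over the random bits and over $T$ gives the required set.
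\end{proof}

If $f_T(S)=f_0(S)$, then the marginals of $f_T$ at $S$ are at most those of $f_0$. In that case the utility of $S$ under $f_T$ is at most its utility under $f_0$. We use this in all three proofs.

\subsection{Inapproximability Above Elasticity One}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\gamma=\min\{a-1,1\}$, and choose
\[
k=\frac n{16},\qquad\tau=\frac\gamma n,\qquad r=8\tau,\qquad\eta=\frac\gamma{64},\qquad\Delta=\frac\gamma8.
\]
Let $f_0(L)=\max\{1,1-\Delta+\tau|L|\}$ for $L\ne\emptyset$. Then $\theta\Delta=\eta$ and $\tau<\eta$, so~\eqref{eq:hide} holds. Note also that $\tau k=4\eta$ and $r\le\eta$. Give each agent of $N$ the cost $\tau^2$, and add an agent $0$ of cost $1$. For $L\subseteq N$, define the reward by
\[
\hat f_T(L)=0,\qquad\hat f_T(L\cup\{0\})=\max\{1,f_T(L)\}=\max\{1,\ 1-\Delta+\tau|L|,\ h_T(L)\}.
\]

\emph{Elasticity.} At a set without agent $0$, all marginals vanish. At $L\cup\{0\}$, the marginal of agent $0$ equals the reward. The other marginals are bounded by those of an affine piece that attains the maximum, so they sum to at most $\max\{\tau n,rk\}=\gamma$. The reward is at least $1$, so the elasticity is at most $1+\gamma\le a$.

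\emph{The optimum is positive.} The set $T\cup\{0\}$ has reward $1+\eta$. Since $\tau k\le\Delta$ and $r\le\eta$, each agent of $T$ has marginal $r$. The utility of this set is
\[
(1+\eta)\Big(1-\frac1{1+\eta}-\frac{k\tau^2}r\Big)=\eta-(1+\eta)\frac\eta2>0.
\]

\emph{Sets with $f_T(L)=f_0(L)$ are unprofitable.} Without agent $0$ there is no reward, so consider $L\cup\{0\}$, and let $F$ be its reward. The expected payment to agent $0$ is $1$, which settles the case $F=1$. Otherwise $F=1-\Delta+\tau|L|>1$. Each agent of $L$ then has marginal at most $\tau$, and must be paid at least $\tau$. The utility is at most $F-1-F\tau|L|\le-\Delta$.

\emph{Queries.} A value query to $\hat f_T$ needs at most one value query to $f_T$. To answer a demand query to $\hat f_T$, compute a demand set $D$ of $f_T$ and its value, and return the best of $\emptyset$, $\{0\}$ and $D\cup\{0\}$. So the algorithm can be simulated with $2Q$ queries to $f_T$. Apply Lemma~\ref{lem:hide} to the part of its output that lies in $N$, and note that $\eta/\tau=n/64$.
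\end{proof}

\subsection{Inapproximability for Subadditive Rewards}

\begin{proof}[Proof of Theorem~\ref{thm:subadd-lower}]
Choose
\[
k=\frac n{16},\qquad\tau=\frac{8a}n,\qquad r=a\tau,\qquad\eta=\frac1{12},\qquad\Delta=\frac12.
\]
Let all costs be $\tau^2$, and let $f_0(S)=\max\{1,\frac12+\tau|S|\}$ for $S\ne\emptyset$. The bounds on $a$ give $r\le1/4$ and $\tau\le1/16$, so~\eqref{eq:hide} holds.

By~\eqref{eq:hT}, every nonempty $S$ satisfies
\[
\tfrac12+\tau|S|\le f_T(S)\le1+\tau|S|,
\]
which implies that $f_T$ is subadditive. For $|S|\ge2$ each marginal is at most $r$, so the marginals sum to at most $a\tau|S|\le af_T(S)$. Singletons satisfy~\eqref{eq:elasticity} trivially. Thus the elasticity is at most $a$.

We have $\tau k=a/2$ and $f_T(T)=\frac34+\tau k$. Since $r\le1/4$, the function $h_T$ also attains the maximum at each $T\setminus\{i\}$, so all marginals at $T$ equal $r$. The total payment is $k\tau^2/r=1/2$, and hence $\OPT\ge f_T(T)/2>a/4$.

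Under $f_0$, a singleton has reward $1$. A set of size $s\ge2$ has reward at most $1+\tau s$ and total payment at least $\tau s$. Every set therefore has utility at most $1$ under $f_0$. The claim follows from Lemma~\ref{lem:hide}, as $\eta/\tau=n/(96a)$.
\end{proof}

\subsection{Tightness of the Constant}

The last construction follows the curve on which the second certificate is tight for small weights.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For $x\in[0,\bar y]$, let $\Gamma(x)\in[1,\bar F]$ solve $2\Phi(\Gamma(x))=x^2$. For $x\ge\bar y$, let $\Gamma(x)=\sqrt K\,x$. The function $\Gamma$ is continuous and increasing. On $(0,\bar y]$ it satisfies $\Gamma'=x\Gamma/(\Gamma-1)$, which equals $\sqrt K$ at $\bar y$. We need three properties.
\begin{enumerate}
\item[(i)] \emph{$\Gamma(x)/x$ is non-increasing, and so $\Gamma(x)\ge\sqrt K\,x$.} On $(0,\bar y]$, the inequality $\Gamma'\le\Gamma/x$ is equivalent to $2\Phi(\Gamma)\le\Gamma-1$, that is, to $\Gamma-1\le2\ln\Gamma$. This holds for $\Gamma\in[1,\bar F]$.
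\item[(ii)] \emph{$\Gamma$ is convex.} On $(0,\bar y]$ we have $(\Gamma')^2=2\Phi(\Gamma)/(1-1/\Gamma)^2$. The derivative of this expression with respect to $\Gamma$ has the sign of $(\Gamma-1)^2-2\Phi(\Gamma)$, which is non-negative because $\Phi''\le1$.
\item[(iii)] \emph{$\Gamma'\le x\Gamma/(\Gamma-1)$ for all $x>0$.} For $x\ge\bar y$ this says that $\sqrt K\,x-1\le x^2$. Equality holds at $\bar y$, and $\sqrt K\le2\bar y$.
\end{enumerate}

Choose $\eta=\min\{\varepsilon/4,1/10\}$, $k=\lfloor\eta n/2\rfloor$ and $\Delta=1$. Give every agent the weight $\omega=\sqrt K/(2k)$, and set
\[
\tau=\sqrt K\,\omega,\qquad r=\frac{1-3\eta+K/2}k,\qquad f_0(S)=\Gamma(\omega|S|)\quad\text{for }S\ne\emptyset.
\]
By (i) and $\theta\le\eta$, condition~\eqref{eq:hide} holds for large $n$. Here $h_T(S)=r|S\cap T|$ is additive. By (i) and monotonicity, $f_0(S)=\max_{R\ne\emptyset}f_0(R)|S\cap R|/|R|$. So $f_T$ is XOS.

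Since $2\Phi(3)>K/4$, we have $f_0(T)=\Gamma(\sqrt K/2)<3$, whereas $h_T(T)=rk>3.1$. For large $n$, all marginals at $T$ therefore equal $r$, and
\[
\OPT\ge rk\Big(1-\frac{k\omega^2}r\Big)=rk-k^2\omega^2=1+\frac K4-3\eta.
\]

Under $f_0$, a singleton has utility at most $\Gamma(\omega)=1+o(1)$. Consider a set of at least two agents, with weight $x$ and reward $F=\Gamma(x)$. By (ii) and (iii), its marginals are at most $\omega xF/(F-1)$. Its total cost is $\omega x$, so its total payment is at least $1-1/F$, and its utility is at most $1$. Lemma~\ref{lem:hide} completes the proof, as $3\eta<\varepsilon$ and $\eta/\tau=2\eta k/K=\Omega(n)$.
\end{proof}

\end{document}
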